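\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\lc}{lc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ub}{\underline{b}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An exponential gap between exact and approximate Hadamard decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hadamard decomposition writes a matrix as an element-wise product of low-rank matrices, and its budget is the sum of their ranks. Suppose that a matrix can be approximated arbitrarily well with budget $R$. What budget is needed to reconstruct it exactly? In this paper, we show that the worst case is exponential in $R$: it lies between $\sqrt{2N(R)}$ and $N(R)$, where $N(R)\approx 3^{R/3}$ is the size of the largest identity matrix with budget $R$. For limits of products of two rank-$r$ matrices, it lies between $r(r+1)/2$ and $r^2$. The gap is typical in a standard class: for a fixed off-diagonal rank $r\geq 2$, every $n$-by-$n$ hierarchical (HODLR) matrix is a limit of decompositions with budget $\mathcal{O}(\log n)$, while almost all of them need an exact budget $\Omega(n^{1/4})$. Conversely, there is no gap, if complex factors are allowed, for large generic samples of a single rational function. Our proof of this fact also shows that adding a constant to a matrix can remove the whole advantage of the Hadamard decomposition over the SVD.
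\end{abstract}

\section{Introduction}

Given a real matrix $X$ and positive ranks $\mathbf r=(r_1,\dots,r_p)$, the Hadamard decomposition problem is
\begin{equation}\label{eq:problem}
\inf_{\{W_k,H_k\}_{k=1}^p}\ \|X-(W_1H_1)\circ\dots\circ(W_pH_p)\|_F ,
\end{equation}
where $\circ$ is the element-wise product and $W_kH_k$ has inner dimension $r_k$ \cite{FOW,CGM,WVG}. The number of parameters is proportional to $R=\sum_k r_k$, which Wertz, Vandaele and Gillis~\cite{WVG} call the \emph{budget}. They prove that the largest rank reachable with budget $R\ge2$ is
\[
N(R)=\max_{\sum r_k=R}\ \prod_k r_k=
\begin{cases}
3^j & R=3j,\\ 4\cdot 3^{j-1} & R=3j+1,\\ 2\cdot 3^j & R=3j+2,
\end{cases}
\]
and that the identity matrix attains it.

For $p=1$, the singular value decomposition (SVD) solves \eqref{eq:problem}, and a zero infimum means that $X$ has an exact decomposition. For $p\geq2$, one relies on iterative methods, and a run is counted as exact when its error is small enough~\cite{WVG}. We ask how far these two notions can be from each other.

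\paragraph*{Budget and border budget}
Let $\cH(\mathbf r)$ be the set of products $X_1\circ\dots\circ X_p$ of real matrices of a given size with $\rank(X_k)\le r_k$, and let $\overline{\cH}(\mathbf r)$ be its closure. The infimum in \eqref{eq:problem} is zero exactly when $X\in\overline{\cH}(\mathbf r)$. For $X\neq0$, we define the \emph{exact budget} and the \emph{border budget}
\[
b(X)=\min_{X\in\cH(\mathbf r)}\sum_k r_k,\qquad
\ub(X)=\min_{X\in\overline{\cH}(\mathbf r)}\sum_k r_k ,
\]
where $p$ is free. The rank cannot increase in a limit, so
\begin{equation}\label{eq:chain}
\ub(X)\le b(X)\le\rank(X)\le N(\ub(X)).
\end{equation}
Our question is whether the exponential loss in \eqref{eq:chain} can occur between $\ub(X)$ and $b(X)$.

Unattained infima are well known for tensors~\cite{dSL}. For Hadamard products, the closest work is by Antolini, Ballico and Oneto~\cite{ABO}. They define the border Hadamard rank with respect to any projective variety, and give a plane conic and a point with border rank $2$ and rank $3$. For another conic, some limit points are not products at all \cite[Example~3.10]{AMO}. In both examples the point has a zero coordinate, and the factors are not low-rank matrices. A point without zero coordinates needs at most twice as many factors as a generic point of the ambient space \cite[Proposition~3.11]{AMO}, but this bound does not involve its border rank. For matrices, the recent paper~\cite{GSSV} leaves existence questions to future work, and we know of no earlier separation between $b$ and $\ub$.

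\paragraph*{Contribution and outline}
We (i)~show that the worst-case gap is exponential, and determine it within a factor of two for $p=2$, (ii)~show that almost every hierarchical matrix has an exponential gap, and (iii)~give a general setting without a gap, which yields sharp lower bounds on the border budget. Table~\ref{tab:summary} collects the families that we analyze.

Section~\ref{sec:gap} studies a block model and derives the worst-case bounds. Section~\ref{sec:hodlr} treats hierarchical matrices, and Section~\ref{sec:kernel} treats samples of a single function. Section~\ref{sec:concl} lists what remains open. The lower bounds are proved in the Appendix.

We write $J$ for an all-one matrix, $[m]=\{1,\dots,m\}$, and $\ip xy=\sum_jx_jy_j$, also for complex vectors. A list of numbers is \emph{generic} if it is algebraically independent over $\Q$. Almost every real list is generic.

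\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\resizebox{\columnwidth}{!}{\begin{tabular}{|l|c|c|}
\hline
Generic matrix & Border budget & Exact budget\\ \hline\hline
$m$ large rank-$r$ blocks & $\le r+3\lceil\log_3m\rceil$ & $\Theta(r\min\{m,r+\sqrt m\})$\\ \hline
HODLR, fixed $r\geq2$ & $\Theta(\log n)$ & $\Omega(n^{1/4})$\\ \hline
Cauchy & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$\\ \hline
$X+J$, large $X\in\cH(\mathbf r)$ & $1+\prod_k r_k$ & $1+\prod_k r_k$\\ \hline
\end{tabular}}
\caption{Border and exact budgets.}
\label{tab:summary}
\end{table}

\section{The worst-case gap}\label{sec:gap}

\subsection{Low-rank blocks on a constant background}

Let $m,r\ge2$, and define, for $x,y\in\R^{r-1}$,
\begin{equation}\label{eq:L}
L(x,y)=x_1+y_1+\sum_{j=2}^{r-1}x_jy_j .
\end{equation}
Up to row and column scalings, almost every rank-$r$ matrix is a sample of $L$. We consider a matrix with $m\times m$ blocks of size $\nu\times\nu$. Each row $\alpha$ has a parameter $x_\alpha\in\R^{r-1}$, and each column $\beta$ has a parameter $y_\beta\in\R^{r-1}$. For $(\alpha,\beta)$ in block $(s,t)$, we set
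\begin{equation}\label{eq:block}
X_{\alpha\beta}=\begin{cases}L(x_\alpha,y_\beta)&\text{if }s=t,\\ 1&\text{if }s\ne t.\end{cases}
\end{equation}
Let $g_r(\mu)=\sum_{t=1}^{\mu}\max\{r-t+1,0\}$, which equals $\mu r-\binom\mu2$ for $\mu\le r$.

\begin{theorem}\label{th:block}
Let $X$ be given by \eqref{eq:block}, and let $b=b(X)$.
\begin{enumerate}
\item[(a)] $X\in\overline{\cH}(r,r_1,\dots,r_p)$ whenever $r_1\cdots r_p\ge m$.
\item[(b)] For generic parameters, there is an integer $\mu\geq0$ with $\mu\ge m\big(1-2(b+r-1)/\sqrt\nu\big)$ such that
\[
\binom b2\ge\mu\binom r2\quad\text{and}\quad b\ge g_r(\mu).
\]
\item[(c)] If moreover $\nu\ge16m^4r^2$, then one can take $\mu=m$, and $b=\Theta(r\min\{m,r+\sqrt m\})$ with absolute constants.
\end{enumerate}
\end{theorem}

\begin{proof}
For (b) and (c), see Appendices~\ref{app:lower} and~\ref{app:upper}.

For (a), we use a decomposition of a diagonal matrix that has the same budget as the one in~\cite{WVG}, but can be deformed into a Cauchy matrix. The Chebyshev polynomials satisfy $T_i(T_j(u))=T_{ij}(u)$. Let $\Delta_j(u,v)$ be the polynomial $(T_j(u)-T_j(v))/(u-v)$. Its degree in $u$ is $j-1$, so its samples have rank at most $j$. With $M_k=r_1\cdots r_k$, $M_0=1$ and $M=M_p$, telescoping gives
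\[
\Delta_M(u,v)=\prod_{k=1}^p\Delta_{r_k}\big(T_{M_{k-1}}(u),T_{M_{k-1}}(v)\big).
\]
The $M$ roots of $T_M$ are real and simple. Take $m$ of them, $v_1,\dots,v_m$, and let $\tau_s=1/T_M'(v_s)$ and $u_s=v_s+\tau_s\epsilon$. The matrix $B$ that equals $\Delta_M(u_s,v_t)$ on block $(s,t)$ belongs to $\cH(r_1,\dots,r_p)$. Since $T_M(u_s)=\epsilon+\mathcal O(\epsilon^2)$,
\[
B_{\alpha\beta}=\begin{cases}1/\tau_s+\mathcal O(\epsilon)&\text{if }s=t,\\ \epsilon/(v_s-v_t)+\mathcal O(\epsilon^2)&\text{if }s\neq t.\end{cases}
\]
Writing $x=x_\alpha$ and $y=y_\beta$, define
\[
A_{\alpha\beta}=\Big(\tau_sx_1+\frac{v_s}\epsilon\Big)+\Big(\tau_ty_1-\frac{v_t}\epsilon\Big)+\sum_{j=2}^{r-1}\tau_sx_jy_j .
\]
Then $\rank(A)\le r$. Also, $A_{\alpha\beta}$ equals $\tau_sL(x,y)$ if $s=t$, and $(v_s-v_t)/\epsilon+\mathcal O(1)$ otherwise. Hence $A\circ B=X+\mathcal O(\epsilon)$.
\end{proof}

\subsection{Consequences}

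Let $G(R)$ be the largest value of $b(X)$ over the matrices of any size with $\ub(X)\le R$. Let $G(r_1,r_2)$ be its largest value over $\overline{\cH}(r_1,r_2)$.

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}
\item[(i)] For $R\ge5$, we have $\sqrt{2N(R)}<G(R)\le N(R)$.
\item[(ii)] For $r_1\ge r_2\ge2$, we have
\[
r_1r_2-\binom{r_2}2\le G(r_1,r_2)\le r_1r_2 .
\]
\item[(iii)] For $n\ge4$, there is an $n$-by-$n$ matrix with
\[
\ub(X)\le\tfrac32\log_3n+6\quad\text{and}\quad b(X)\ge\tfrac14n^{1/4}-3 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds in (i) and (ii) follow from $b(X)\le\rank(X)$. For (i), apply Theorem~\ref{th:block} with $r=3$, $m=N(R-3)$ and $\nu$ large. Then $\ub(X)\le R$ and $\binom b2\ge3N(R-3)=N(R)$. For (ii), take $r=r_1$, $m=r_2$ and $\nu$ large, and use $b\geq g_r(m)$.

For (iii), take $r=3$ and $m=\nu=\lfloor\sqrt n\rfloor$. By (a), $\ub(X)\le3+3\lceil\log_3m\rceil$. If $b+2\le\sqrt\nu/4$, then $\mu\geq m/2$ in (b), so $b^2>3\nu$, a contradiction. Hence $b>\sqrt\nu/4-2\geq n^{1/4}/4-3$. Repeating rows and columns brings the size to $n$ and changes neither budget.
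\end{proof}

For example, some limit of products of two rank-$10$ matrices has no exact decomposition with budget below $55$, whatever the number of factors. Zero entries play no role here: the parameters can be chosen so that all entries of $X$ are arbitrarily close to $1$.

\section{Hierarchical matrices}\label{sec:hodlr}

A matrix of size $n=2^\kappa$ is hierarchically off-diagonal low-rank (HODLR) with rank $r$ if $n=1$, or if its two off-diagonal blocks of size $n/2$ have rank at most $r$ and its two diagonal blocks are HODLR with rank $r$; see, e.g.,~\cite{MRK}. Index the rows and columns by $\alpha,\beta\in\{\pm1\}^\kappa$. The diagonal is then arbitrary and, for $\alpha\ne\beta$,
\begin{equation}\label{eq:hodlr}
X_{\alpha\beta}=\ip{x^\ell_\alpha}{y^\ell_\beta},\qquad \ell=\min\{j:\alpha_j\ne\beta_j\},
\end{equation}
with free parameters $x_\alpha^\ell,y_\beta^\ell\in\R^r$.

\begin{theorem}\label{th:hodlr}
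Let $n=2^\kappa\geq2$ and $r\ge2$. Every $n$-by-$n$ HODLR matrix with rank $r$ satisfies
\[
\ub(X)\le2(r+1)\log_2n+1 .
\]
If its parameters are generic, then
\[
b(X)\ge\tfrac15n^{1/4}-r\log_2n .
\]
\end{theorem}

\begin{proof}
For the lower bound, see Appendix~\ref{app:lower}. For the upper bound, let $\delta_\ell=(\alpha_\ell-\beta_\ell)/2$ and $L_\ell=\ip{x^\ell_\alpha}{y^\ell_\beta}$ for $\ell\le\kappa$. Let $\alpha_{\kappa+1}=\delta_{\kappa+1}=1$, $L_{\kappa+1}=X_{\alpha\alpha}$ and $\pi=\prod_\ell\alpha_\ell$. Consider the matrices with $(\alpha,\beta)$ entries
\begin{align*}
Y_0&=\pi\sum_{\ell=1}^{\kappa+1}\epsilon^{\ell-\kappa-1}\delta_\ell L_\ell,\\
Y_\ell&=\frac{\alpha_\ell+\beta_\ell}2+\sum_{j=\ell+1}^{\kappa+1}\epsilon^{j-\ell}\delta_j\qquad(1\le\ell\le\kappa).
\end{align*}
The first has rank at most $2r\kappa+1$. Each of the others is a function of $\alpha$ plus a function of $\beta$, so it has rank at most $2$.

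Fix $(\alpha,\beta)$, and let $\ell_1<\dots<\ell_q=\kappa+1$ be the indices with $\delta_\ell\ne0$. At these indices, $\delta_\ell=\alpha_\ell$. As $\epsilon\to0$, we have $Y_{\ell_i}\sim\epsilon^{\ell_{i+1}-\ell_i}\alpha_{\ell_{i+1}}$ for $i<q$, and $Y_\ell\sim\alpha_\ell$ for the remaining $\ell\in[\kappa]$. Therefore
\begin{align*}
Y_1\cdots Y_\kappa&\sim\epsilon^{\kappa+1-\ell_1}\pi\alpha_{\ell_1},\\
Y_0&=\epsilon^{\ell_1-\kappa-1}\pi\alpha_{\ell_1}\big(L_{\ell_1}+\mathcal O(\epsilon)\big),
\end{align*}
and the product tends to $L_{\ell_1}=X_{\alpha\beta}$.
\end{proof}

Thus, in the limit, the Hadamard model contains the whole HODLR format, with at most three times as many parameters as \eqref{eq:hodlr}. For fixed $r$, the order $\log n$ is optimal by \eqref{eq:chain}, because a generic HODLR matrix is invertible.

\section{Samples of a single function}\label{sec:kernel}

Both families above use different formulas on different blocks. The next result shows that one formula, sampled at enough generic points, cannot create a gap.

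\begin{theorem}\label{th:kernel}
Let $K\neq0$ be a rational function of $(x,y)\in\R^d\times\R^d$ with rational coefficients. Let $X_{\alpha\beta}=K(x_\alpha,y_\beta)$ be an $n$-by-$n$ sample at generic points. Suppose that $X\in\overline{\cH}(\mathbf r)$, where $R=\sum_kr_k$ satisfies $n\ge25(R+d)^2$. Then $X$, and every other generic sample of $K$ of any size, is exactly a Hadamard product of complex matrices of ranks at most $r_1,\dots,r_p$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

\begin{corollary}\label{cor:kernel}
\leavevmode
\begin{enumerate}
\item[(i)] The $n$-by-$n$ Cauchy matrix $C_{\alpha\beta}=1/(x_\alpha-y_\beta)$ with generic nodes satisfies
\[
\tfrac15\sqrt n-1<\ub(C)\le b(C)\le2\lceil\sqrt n\,\rceil .
\]
\item[(ii)] Let $X=(W_1H_1)\circ\dots\circ(W_pH_p)$ be $n$-by-$n$, with generic $W_k,H_k$ and inner dimensions $r_k\geq2$ of sum $R$ and product $M$. If $n\ge25(M+R)^2$, then
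\[
\ub(X+J)=b(X+J)=\rank(X+J)=M+1 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

By (i), the quadratic dependence on $R$ in Theorem~\ref{th:kernel} cannot be improved. It also shows that the special nodes in the proof of Theorem~\ref{th:block}(a) matter, since they give a Cauchy matrix with a logarithmic budget. By (ii), adding $J$ can raise the budget from $R$ to $N(R)+1$, which is the largest possible value.

\section{Conclusion}\label{sec:concl}

We showed that an arbitrarily small error in \eqref{eq:problem} does not certify an exact decomposition with a comparable budget. The worst-case exact budget is $2^{\Theta(R)}$ for border budget $R$, and $\Theta(r^2)$ for two factors of rank $r$. Allowing limits gives the model access to all hierarchical matrices, at the price of diverging factors.

Three quantitative questions remain. We only know that $(\log_3G(R))/R$ is asymptotically between $1/6$ and $1/3$. Our bounds on $G(r,r)$ differ by a factor of two. Finally, we do not know whether the exponent $1/4$ in Theorem~\ref{th:hodlr} is optimal.

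\appendix

We first show that a decomposition of a generic sample of polynomial size forces an identity between functions on algebraic varieties. We then bound the ranks in such an identity, and deduce Theorems~\ref{th:block} and~\ref{th:hodlr}. The last subsection adapts the argument to limits.

All varieties are complex, and open means Zariski open. We use two classical facts.
\begin{itemize}
\item \emph{Rosenlicht's lemma} \cite[Proposition~1.1]{KKV}. If $\cX,\cY$ are irreducible, then every nowhere vanishing regular function on $\cX\times\cY$ is a function on $\cX$ times a function on $\cY$.
\item \emph{Bertini's theorem} \cite[Theorem~3.3.1]{Laz}. If $\cX$ is irreducible and the image of a morphism $\cX\to\mathbb P^e$ has dimension at least $2$, then the preimage of a general hyperplane is irreducible.
\end{itemize}
An \emph{extension} of $\C^d$ is a smooth irreducible variety with a regular submersion to $\C^d$, which we denote by $x$ or $y$. Its image is open and nonempty. By generic smoothness, an irreducible variety with a dominant morphism to $\C^d$ has an open subset that is an extension. The \emph{rank} of a function on a product of two sets is the supremum of the ranks of its finite sample matrices.

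\subsection{From a finite matrix to an identity of functions}\label{app:pin}

For a field $F\subset\C$ and a finite tuple $a$ of complex numbers, let $\td(a/F)$ be the transcendence degree of $F(a)$ over $F$. Let the parameters $x_\alpha,y_\beta\in\C^d$ be generic. Suppose that each row $\alpha$ carries a tuple $a_\alpha$ containing $x_\alpha$, and that each column $\beta$ carries a tuple $c_\beta$ containing $y_\beta$. Over $F$, we say that
\begin{itemize}
\item $(\alpha,\beta)$ is \emph{tied} if $\td(c_\beta/F(a_\alpha))<\td(c_\beta/F)$,
\item $\alpha$ is \emph{spoiled} if $\td(x_\alpha/F)<d$, and likewise for $\beta$.
\end{itemize}
The next lemma is an analogue of the pinning lemma from information theory \cite{Mon,RT}, with transcendence degree in place of entropy.

\begin{lemma}\label{lem:pin}
Let $F_0\subset\C$ have transcendence degree $e$ over $\Q$, and suppose that all $\td(a_\alpha/F_0)$ and $\td(c_\beta/F_0)$ are at most $D$. For every integer $\theta\ge1$, there is an algebraically closed field $F$, with $F_0\subset F\subset\C$, over which at most a fraction $D/\theta$ of the pairs are tied, and at most $e+(\theta-1)D$ rows and columns in total are spoiled.
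\end{lemma}

\begin{proof}
Draw rows $\alpha_1,\dots,\alpha_\theta$ independently and uniformly. Let $F_{(i)}$ be the algebraic closure in $\C$ of $F_0(a_{\alpha_1},\dots,a_{\alpha_i})$. For a fixed $\beta$, the integers $\td(c_\beta/F_{(i)})$ lie in $[0,D]$ and are nonincreasing in $i$. They drop from $i$ to $i+1$ exactly when $(\alpha_{i+1},\beta)$ is tied over $F_{(i)}$, so this happens at most $D$ times. Average over the draws, over $\beta$ and over $0\le i<\theta$. Since $\alpha_{i+1}$ is independent of the earlier draws, some $F=F_{(i)}$ has a fraction of tied pairs at most $D/\theta$.

Let $e'\le e+(\theta-1)D$ be the transcendence degree of $F$ over $\Q$, and let $P$ be the total number of coordinates of the $x_\alpha$ and $y_\beta$. Their transcendence degree over $F$ is at least $P-e'$ by genericity. It is at most $P$ minus the number of spoiled rows and columns. This number is therefore at most $e'$.
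\end{proof}

For $F$ algebraically closed, let $V(a)$ be the set of common complex zeros of the polynomials over $F$ that vanish at $a$. It is irreducible of dimension $\td(a/F)$. If $(\alpha,\beta)$ is not tied, then $V(a_\alpha,c_\beta)$ is a closed subset of the irreducible variety $V(a_\alpha)\times V(c_\beta)$ of the same dimension. Hence
\begin{equation}\label{eq:product}
V(a_\alpha,c_\beta)=V(a_\alpha)\times V(c_\beta),
\end{equation}
and every polynomial relation over $\Q$ between $a_\alpha$ and $c_\beta$ holds on the whole product. If $\alpha$ is not spoiled, then the projection $x:V(a_\alpha)\to\C^d$ is dominant, so an open subset of $V(a_\alpha)$ is an extension of $\C^d$. The same holds for columns.

\begin{lemma}\label{lem:transfer}
Let $X$ have $m\times m$ blocks of size $\nu\times\nu$, with entries $K_{st}(x_\alpha,y_\beta)$ in block $(s,t)$. Here the $K_{st}$ are polynomials over $\Q$, and the $x_\alpha,y_\beta\in\R^d$ are generic. Suppose that $X\in\cH(\rho_1,\dots,\rho_p)$, and let $R=\sum_k\rho_k$. Then there is a set $S\subset[m]$ with
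\[
|S|\ge m\big(1-2(R+d)/\sqrt\nu\big),
\]
extensions $\cX_s,\cY_s$ of $\C^d$ for $s\in S$, and regular maps $w_k:\bigsqcup_s\cX_s\to\C^{\rho_k}$ and $h_k:\bigsqcup_t\cY_t\to\C^{\rho_k}$ such that, for all $s,t\in S$,
\begin{equation}\label{eq:identity}
\prod_{k=1}^p\ip{w_k}{h_k}=K_{st}(x,y)\quad\text{on }\cX_s\times\cY_t .
\end{equation}
\end{lemma}

\begin{proof}
Let $a_\alpha$ consist of $x_\alpha$ and the rows $W_k(\alpha,:)$, and let $c_\beta$ consist of $y_\beta$ and the columns $H_k(:,\beta)$. Apply Lemma~\ref{lem:pin} with $F_0=\Q$, $D=R+d$ and $\theta=\lceil m\sqrt\nu\,\rceil$. For each $s\in[m]$, choose independently a uniform row $\alpha_s$ and a uniform column $\beta_s$ of block $(s,s)$. The expected number of tied pairs $(\alpha_s,\beta_t)$, plus that of spoiled choices, is at most
\[
\frac{m^2D}\theta+\frac{(\theta-1)D}\nu\le\frac{2mD}{\sqrt\nu}.
\]
Fix a choice that meets this bound. For each tied pair and each spoiled choice, delete from $[m]$ one index involved in it, and call the remaining set $S$. Take for $\cX_s$ and $\cY_s$ open subsets of $V(a_{\alpha_s})$ and $V(c_{\beta_s})$ that are extensions, and for $w_k,h_k$ the coordinate maps. Then \eqref{eq:product} gives \eqref{eq:identity}.
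\end{proof}

\subsection{Ranks of the factors in an identity}\label{app:rank}

We first show that two particular functions cannot be shared between several factors.

\begin{lemma}\label{lem:prime}
Let $K$ be either the function $L$ of \eqref{eq:L} with $r\ge3$, or $1+\prod_{i=1}^q\ip{x^i}{y^i}$, where $x=(x^1,\dots,x^q)$, $y=(y^1,\dots,y^q)$ and $x^1$ has at least two coordinates. Suppose that $K(x,y)=f_1\cdots f_p$, with regular functions $f_k$ on a product $\cX\times\cY$ of extensions. Then some $f_k$ has the same rank as $K$.
\end{lemma}

\begin{proof}
Let $Z\subset\cX\times\cY$ be the zero set of $K$. In the first case, $\partial K/\partial x_1=1$. In the second, $\ip{x^1}{\nabla_{x^1}K}=-1$ on $Z$. As $x$ is a submersion, the differential of $K$ along $\cX$ is nonzero on $Z$. Thus $Z$ is smooth and $Z\to\cY$ is a submersion. The irreducible components of $Z$ are therefore disjoint, and each has a nonempty open image in $\cY$.

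Next, the fiber of $Z$ over $\eta\in\cY$ depends only on $y=y(\eta)$. In the first case, it is the preimage of the hyperplane with coefficients $(1,y)$ under
\[
[x_1:1:x_2:\dots:x_{r-1}] .
\]
In the second case, fix nonzero $y^2,\dots,y^q$. The fiber is the preimage of the hyperplane with coefficients $(1,y^1)$ under
\[
\Big[1:x^1\prod_{i\ge2}\ip{x^i}{y^i}\Big].
\]
Both are dominant morphisms from $\cX$ to a projective space of dimension at least $2$. By Bertini's theorem, the fiber is nonempty and irreducible for a dense set of values of $y$. One such fiber meets every component of $Z$, so $Z$ is irreducible.

Hence some $f_k$ vanishes on all of $Z$. A zero of another factor would lie in $Z$ and would make $dK$ vanish there, which is impossible. So the product of the other factors vanishes nowhere. By Rosenlicht's lemma, $f_k$ differs from $K$ only by nonzero row and column scalings.
\end{proof}

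The proof of the next lemma ends with an exterior algebra argument, in the spirit of Alon's bound for coverings by equivalence relations~\cite{Alon}.

\begin{lemma}\label{lem:rigid}
Suppose that \eqref{eq:identity} holds on extensions of $\C^{r-1}$, where $r\geq2$, $K_{ss}=L$, and $K_{st}$ is a nonzero constant for $s\ne t$. Then $R=\sum_k\rho_k$ satisfies
\[
R\ge g_r(|S|)\quad\text{and}\quad\binom R2\ge|S|\binom r2 .
\]
\end{lemma}

\begin{proof}
Let $f_k=\ip{w_k}{h_k}$. We proceed in four steps.

1) \emph{Off-diagonal blocks.} For $s\ne t$, no $f_k$ has a zero on $\cX_s\times\cY_t$. By Rosenlicht's lemma, each has rank one there.

2) \emph{Diagonal blocks.} The function $L$ has rank $r$ on any product of nonempty open sets. On $\cX_s\times\cY_s$, some $f_k$ has rank at least $r$. For $r\ge3$, this is Lemma~\ref{lem:prime}. For $r=2$, it holds because a product of functions of rank one has rank at most one. Assign $s$ to one such $k$, and let $m_k$ be the number of indices assigned to $k$.

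Fix $k$ and label its indices $1,\dots,m_k$. By sampling $f_k$ at $r$ suitable points of each $\cX_s$ and each $\cY_s$, we obtain a matrix $P=(P_{st})$ of rank at most $\rho_k$. Its $r\times r$ blocks are invertible for $s=t$, and have rank one for $s\ne t$.

3) \emph{First bound.} Let $V_t=\bigcap_{s<t}\ker P_{st}\subset\C^r$, so that $\dim V_t\ge r-t+1$. Suppose that $Pv=0$ with $v_t\in V_t$ for all $t$. Block row $s$ reads $\sum_{t\le s}P_{st}v_t=0$, so $v=0$ by induction on $s$. Hence $\rho_k\ge g_r(m_k)$. The increments of $g_r$ are nonincreasing and $g_r(0)=0$, so $R\geq\sum_kg_r(m_k)\ge g_r(|S|)$.

4) \emph{Second bound.} The matrix of all $2\times2$ minors of $P$ has rank at most $\binom{\rho_k}2$. Keep only the pairs of rows that lie in one block row, and the pairs of columns that lie in one block column. The result is block diagonal, with $m_k$ invertible blocks of size $\binom r2$. Hence
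\[
\binom R2\ge\sum_k\binom{\rho_k}2\ge\sum_km_k\binom r2=|S|\binom r2 .\qedhere
\]
\end{proof}

\subsection{Lower bounds on the exact budget}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:block}(b)]
Apply Lemma~\ref{lem:transfer} with $d=r-1$ and $R=b$, then Lemma~\ref{lem:rigid}, and take $\mu=|S|$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:hodlr}]
Let $\ell=\lceil\kappa/2\rceil$. Keep the rows with $\alpha_\ell=1$ and the columns with $\beta_\ell=-1$, and group them by their first $\ell-1$ signs. This submatrix has $m\times m$ blocks of size $\nu\times\nu$, where
\[
m=2^{\ell-1}\ge\sqrt n/2,\qquad\nu=2^{\kappa-\ell}\ge\sqrt{n/2}.
\]
It has the form required by Lemma~\ref{lem:transfer}, with $x=(x^1,\dots,x^\ell)$ and $d=r\ell$. Indeed, $K_{ss}=\ip{x^\ell}{y^\ell}$, and $K_{st}=\ip{x^j}{y^j}$ if $s$ and $t$ first differ in position $j<\ell$.

Let $b=b(X)$. If $b+r\kappa>\sqrt\nu/4$, we are done, since $\sqrt\nu/4\ge n^{1/4}/5$. Otherwise, Lemma~\ref{lem:transfer} gives \eqref{eq:identity} with $R=b$ and $|S|\ge m/2$. Choose a base point in each $\cX_s$ and each $\cY_s$, so that $x^\ell_2$, $y^\ell_1$ and all $K_{st}$ with $s\neq t$ are nonzero at the base points. This is possible because the maps $x$ and $y$ are dominant.

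Freeze $x^1,\dots,x^{\ell-1},x^\ell_2$ on $\cX_s$, and $y^1,\dots,y^{\ell-1},y^\ell_1$ on $\cY_s$, at their base values. Keep the component of each level set through its base point. Since $x$ and $y$ are submersions, these components are extensions of $\C^{r-1}$ through the remaining coordinates. On them, $K_{st}$ is a nonzero constant for $s\ne t$, and $K_{ss}=L$ after rescaling $x_1^\ell$ and $y_2^\ell$ and renumbering. Lemma~\ref{lem:rigid} gives $b^2\ge2|S|\ge m\ge\sqrt n/2$, which implies the claim.
\end{proof}

\subsection{A matching exact decomposition}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{th:block}(c)]
By (a), $X\in\overline{\cH}(r,m)$, so $b\le\rank(X)\le mr$. Thus $2m(b+r-1)<4m^2r\le\sqrt\nu$, and (b) holds with $\mu=m$. This gives $b\ge r\sqrt{m/2}$ and $b\ge r\min\{m,r\}/2$. Together, they imply $b=\Omega(r\min\{m,r+\sqrt m\})$.

It remains to show that $b=\mathcal O(r(r+\sqrt m))$. Let $c=r+4$, and take a prime $q\ge\max\{c,\sqrt m\}$ with $q=\mathcal O(r+\sqrt m)$. Choose distinct affine functions $\varphi_1,\dots,\varphi_m:\mathbb F_q\to\mathbb F_q$. For $j\in[c]$, let $E_j$ equal $1$ on the blocks $(s,t)$ with $\varphi_s(j)=\varphi_t(j)$, and $0$ elsewhere. Then $\rank(E_j)\le q$. All the $E_j$ equal $1$ on a diagonal block, and at most one does on any other block.

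Let $C_1,\dots,C_r$ be the $r$ terms of \eqref{eq:L}, evaluated at all pairs $(x_\alpha,y_\beta)$. They have rank one and no zero entry. Let $C$ be the entry-wise real power $-1/3$ of $-2(r+3)\,C_1\circ\dots\circ C_r$, which also has rank one. Set
\[
C_{r+1}=C_{r+2}=C,\quad C_{r+3}=-2C,\quad C_{r+4}=(r+3)J .
\]
Then $C_1\circ\dots\circ C_c=J$, and $J+\sum_j(C_j-J)$ has entries $L(x_\alpha,y_\beta)$. With $C_j^{\circ-1}$ the entry-wise inverse, define
\begin{align*}
Q_0&=J+\sum_{j=1}^cE_j\circ(C_j-J),\\
Q_j&=J+E_j\circ(C_j^{\circ-1}-J)\qquad(j\in[c]).
\end{align*}
On a diagonal block, $Q_0=X$ and $Q_1\circ\dots\circ Q_c=J$. On an off-diagonal block, all these matrices equal $J$, except possibly $Q_0=C_j$ and $Q_j=C_j^{\circ-1}$ for one $j$. Hence $X=Q_0\circ\dots\circ Q_c$, with budget at most $4cq+c+1$.
\end{proof}

\subsection{Limits of decompositions of a single function}\label{app:kernel}

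The leading coefficients of a low-rank matrix of Laurent series can form a matrix of large rank, as for $A$ in Section~\ref{sec:gap}. We show that many of them are still short inner products, whose terms depend on few parameters per row and per column.

\begin{proof}[Proof of Theorem~\ref{th:kernel}]
1) \emph{Laurent series.} For every $\epsilon>0$, some factors give a squared error at most $\epsilon^2$. By the Tarski--Seidenberg principle, this statement also holds over the real closed field of real Puiseux series, where we take $\epsilon$ to be the variable. After replacing $\epsilon$ by a power, we get $w_{k\alpha},h_{k\beta}\in\R((\epsilon))^{r_k}$ with $\prod_k\ip{w_{k\alpha}}{h_{k\beta}}=X_{\alpha\beta}+\mathcal O(\epsilon)$. By genericity, $X$ has no zero entry. Writing $\lc$ for the coefficient of lowest order, we obtain
\begin{equation}\label{eq:lc}
X_{\alpha\beta}=\prod_k\lc\ip{w_{k\alpha}}{h_{k\beta}} .
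\end{equation}

For a field $E$ with $\Q(\epsilon)\subset E\subset\R((\epsilon))$, the leading coefficients of its elements, together with $0$, form a field $\bar E\subset\R$. For $E\subset E'$, we have
\begin{equation}\label{eq:residue}
\td(\bar E'/\bar E)\le\td(E'/E).
\end{equation}
Indeed, an algebraic relation over $E$ between series of order zero can be scaled by a power of $\epsilon$ so that it remains nontrivial at $\epsilon=0$.

2) \emph{Reference rows.} Draw rows $\alpha_1,\dots,\alpha_{2R}$ independently and uniformly. For fixed $k$ and $\beta$, let $z_\alpha=w_{k\alpha}/\ip{w_{k\alpha}}{h_{k\beta}}$. The $\R[[\epsilon]]$-module generated by the $z_{\alpha_i}$ is free of rank at most $r_k$. By Nakayama's lemma, it has a basis among these generators. Thus, for each $\beta$, at least $R$ of the $2R$ positions are redundant: for every $k$, their vector lies in the module generated by the other positions. By symmetry, the last position is redundant with probability at least $1/2$.

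We can therefore fix $\alpha_1,\dots,\alpha_{2R-1}$ so that at least half of the pairs $(\alpha,\beta)$ are \emph{good}, in the following sense. For every $k$, we have $z_\alpha=\sum_{i\in I}\lambda_iz_{\alpha_i}$, where $I\subset[2R-1]$, the $z_{\alpha_i}$ with $i\in I$ are linearly independent, and $\lambda_i\in\R[[\epsilon]]$. In particular, $|I|\le r_k$.

3) \emph{Expansion of a good entry.} Let $E$ be generated over $\Q(\epsilon)$ by the coordinates of all $w_{k\alpha_i}$ with $i<2R$. Let $E_\alpha$ and $E'_\beta$ be obtained from $E$ by adjoining the coordinates of $w_{1\alpha},\dots,w_{p\alpha}$ and of $h_{1\beta},\dots,h_{p\beta}$, respectively. For a good pair, $w_{k\alpha}=\sum_{i\in I}\gamma_iw_{k\alpha_i}$, where
\[
\gamma_i\ip{w_{k\alpha_i}}{h_{k\beta}}=\lambda_i\ip{w_{k\alpha}}{h_{k\beta}} .
\]
By Cramer's rule, $\gamma_i\in E_\alpha$. The displayed terms add up to $\ip{w_{k\alpha}}{h_{k\beta}}$, and none has a lower order than their sum. Hence
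\begin{equation}\label{eq:expand}
\lc\ip{w_{k\alpha}}{h_{k\beta}}=\sum_{i\in I,\ \lambda_i(0)\ne0}\lc(\gamma_i)\,\lc\ip{w_{k\alpha_i}}{h_{k\beta}} .
\end{equation}

4) \emph{Pinning.} Let $a_\alpha$ consist of $x_\alpha$ and all the numbers $\lc(\gamma_i)\in\bar E_\alpha$ that occur in \eqref{eq:expand} for row $\alpha$, over all $k$ and all good $(\alpha,\beta)$. Let $c_\beta$ consist of $y_\beta$ and all $\lc\ip{w_{k\alpha_i}}{h_{k\beta}}\in\bar E'_\beta$. By \eqref{eq:residue}, Lemma~\ref{lem:pin} applies with $F_0=\bar E$, $e\le2R^2$ and $D=R+d$. Take $\theta=4D$. At most a quarter of the pairs are tied. The fraction of pairs with a spoiled row or column is at most $6D^2/n<1/4$. So some good pair is not tied and has no spoiled member.

For this pair, \eqref{eq:lc} and \eqref{eq:expand} express $K(x_\alpha,y_\beta)$ as a product of $p$ inner products, of lengths at most $r_k$, between entries of $a_\alpha$ and entries of $c_\beta$. Clear the denominator of $K$ and use \eqref{eq:product}. We obtain extensions $\cX,\cY$ of $\C^d$ and regular maps $w_k:\cX\to\C^{r_k}$ and $h_k:\cY\to\C^{r_k}$ such that
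\begin{equation}\label{eq:single}
K(x,y)=\prod_k\ip{w_k}{h_k}\quad\text{on }\cX\times\cY,
\end{equation}
wherever the denominator of $K$ is nonzero.

5) \emph{Back to matrices.} Fix any matrix size. By \eqref{eq:single}, the set of sample points for which a complex decomposition with ranks at most $r_1,\dots,r_p$ exists contains a nonempty open set. By Chevalley's theorem, it is constructible over $\Q$. Its complement thus lies in a proper subvariety defined over $\Q$, which contains no generic point.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
(i) If $n\ge25(\ub(C)+1)^2$, then Theorem~\ref{th:kernel} bounds the rank of generic Cauchy matrices of all sizes. This is impossible, since they are invertible. For the upper bound, let $q=\lceil\sqrt n\,\rceil$, and split the columns into at most $q$ groups of size at most $q$. Let $P_\beta(x)$ be the product of $x-y_{\beta'}$ over the group of $\beta$. Then
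\[
C_{\alpha\beta}=\frac1{P_\beta(x_\alpha)}\cdot\frac{P_\beta(x_\alpha)}{x_\alpha-y_\beta}.
\]
The first factor has at most $q$ distinct columns. The second is a polynomial of degree less than $q$ in $x_\alpha$. Both have rank at most $q$.

(ii) The matrix $X+J$ is a generic sample of $K=1+\prod_k\ip{x^k}{y^k}$, with $d=R$. Expanding $K$ gives $M+1$ terms with linearly independent monomials on each side. Hence $K$ has rank $M+1$ on any product of nonempty open sets. If $\ub(X+J)\le M$, then \eqref{eq:single} writes $K$ as a product of functions of rank at most $M$, which contradicts Lemma~\ref{lem:prime}. So $\ub(X+J)\geq M+1\geq\rank(X+J)$, and \eqref{eq:chain} gives equality.
\end{proof}

\begin{thebibliography}{99}
\bibitem{FOW} N.~Friedenberg, A.~Oneto, and R.~L. Williams, ``Minkowski sums and Hadamard products of algebraic varieties,'' in \emph{Combinatorial Algebraic Geometry}. Springer, 2017, pp.~133--157.
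\bibitem{CGM} M.~Ciaperoni, A.~Gionis, and H.~Mannila, ``The Hadamard decomposition problem,'' \emph{Data Min. Knowl. Discov.}, vol.~38, 2024.
\bibitem{WVG} S.~Wertz, A.~Vandaele, and N.~Gillis, ``Efficient algorithms for the Hadamard decomposition,'' arXiv:2504.13633, 2025.
\bibitem{dSL} V.~de Silva and L.-H. Lim, ``Tensor rank and the ill-posedness of the best low-rank approximation problem,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~30, pp.~1084--1127, 2008.
\bibitem{ABO} D.~Antolini, E.~Ballico, and A.~Oneto, ``Finiteness of Hadamard ranks,'' arXiv:2603.29955, 2026.
\bibitem{AMO} D.~Antolini, G.~Mont\'ufar, and A.~Oneto, ``Hadamard ranks of algebraic varieties,'' arXiv:2510.05231, 2025.
\bibitem{GSSV} N.~Gillis, S.~Saha, S.~Sicilia, and A.~Vandaele, ``Manifold-based algorithms for the Hadamard decomposition,'' arXiv:2605.28980, 2026.
\bibitem{MRK} S.~Massei, L.~Robol, and D.~Kressner, ``hm-toolbox: Matlab software for HODLR and HSS matrices,'' arXiv:1909.07909, 2019.
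\bibitem{KKV} F.~Knop, H.~Kraft, and T.~Vust, ``The Picard group of a $G$-variety,'' in \emph{Algebraische Transformationsgruppen und Invariantentheorie}, DMV Seminar 13. Birkh\"auser, 1989, pp.~77--87.
\bibitem{Laz} R.~Lazarsfeld, \emph{Positivity in Algebraic Geometry I}. Springer, 2004.
\bibitem{Mon} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, pp.~385--403, 2008.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{Alon} N.~Alon, ``Covering graphs by the minimum number of equivalence relations,'' \emph{Combinatorica}, vol.~6, pp.~201--206, 1986.
\end{thebibliography}

\end{document}
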